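\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rad}{\mathrm{rad}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Phase retrieval of complex-valued objects\\ from three orthonormal bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of a vector in $\C^n$ from the magnitudes of its coefficients in a few orthonormal bases. Zhang and Yu analyzed the randomized Kaczmarz algorithm for this problem with order $\log n$ random bases and a good initial point. We show that three bases suffice, that they need not be random, and that no initial point has to be supplied. For any three incoherent bases without an approximate common symmetry, all but a vanishing fraction of signals are recovered to accuracy $\epsilon$ with $O(\log(n/\epsilon))$ changes of basis. A truncated Kaczmarz iteration converges linearly in a ball of constant radius, and recovery is stable under arbitrary noise with a constant independent of $n$. Two incoherent bases do not allow such stability. The result covers three random unitary bases, three unmasked optical images, and the three qubit measurements $X^{\otimes q},Y^{\otimes q},Z^{\otimes q}$. The main tool is a Bessel inequality on Gaussian space, derived from the monogamy of entanglement.
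\end{abstract}

\section{Introduction}
Let $\{a_i\}_{i\in B_k}$, $k=1,\dots,K$, be orthonormal bases of $\C^n$, and let $z\in\C^n$ be unknown. We observe
\begin{equation}\label{eq:problem}
y_i=|a_i^*z|,\qquad i\in B_1\cup\dots\cup B_K.
\end{equation}
How many bases, and which ones, allow $z$ to be computed quickly and stably, up to a global phase? In optics each basis is an image plane \cite{GS}. In quantum tomography each basis is a measurement setting \cite{FSC}.

Wei \cite{Wei} proposed the randomized Kaczmarz algorithm for phase retrieval and found it especially effective for a few random unitary bases. Its local linear convergence for $O(n)$ independent sensing vectors was proved in \cite{TV,JG} for real signals and in \cite{HW} for complex signals. Zhang and Yu \cite{ZY} treated the unitary model with $K\ge C\log n$. They asked about initialization and about more structured sensing vectors.

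For a fixed number of bases, less is known about algorithms than about uniqueness. With two bases, almost every signal shares its data with another one (see \cite{Xu} and Section~\ref{sec:two}). Four generic bases determine every signal \cite{MV}, and three specially constructed bases give a reconstruction formula for generic signals \cite{ZPD}. Semidefinite programming succeeds with a large constant number of Haar random bases \cite{Vor}. Dimension-free bounds on the Fisher information, a local quantity, were recently obtained for a constant number of bases \cite{XYZ} and for five Haar bases \cite{LL}. Three suitably constructed unitaries give stability on infinite-dimensional $L^2$ spaces \cite{LOPT}. Recent fast algorithms for Pauli, Clifford and coded diffraction measurements \cite{Gre,CK,HuW} apply to any fixed signal and use many more settings. We know of no earlier guarantee of efficient recovery with dimension-free stability from three bases of $\C^n$, even for Haar bases.

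\subsection{Randomized Kaczmarz algorithm with truncation}
From now on $K=3$, and $x_i$ always denotes $a_i^*x$, for $1\le i\le 3n$. We use the truncation rule of Wang, Giannakis and Chen \cite{WGC}, with a small parameter $\kappa>0$. The index $i$ is \emph{accepted} at $x$ if $(1+\kappa)|x_i|\ge y_i$. Put
\[
T_i(x)=x+\Big(\frac{y_i}{|x_i|}-1\Big)x_ia_i
\]
if $i$ is accepted and $x_i\neq0$, and put $T_i(x)=x$ otherwise. The randomized iteration and its averaged version are
\begin{equation}\label{eq:kacz}
x^{(t+1)}=T_{i(t)}(x^{(t)}),\qquad \bar T(x)=x+\frac13\sum_{i=1}^{3n}\big(T_i(x)-x\big),
\end{equation}
where the $i(t)$ are independent and uniform in $\{1,\dots,3n\}$.

\subsection{Admissible bases}
Let $L\ge1$ and $0<\gamma\le1$. Three orthonormal bases are \emph{$(L,\gamma)$-admissible} if the following hold.
\begin{itemize}
\item[(A1)] $\sum_{j\in B_l}|a_i^*a_j|^4\le L/n$ for every $l$ and every $i\notin B_l$.
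\item[(A2)] $\sum_{i=1}^{3n}|a_i^*Xa_i|^2\le(3-\gamma)\|X\|_F^2$ for every traceless matrix $X$, and\\ $\sum_{i=1}^{3n}|a_i^*X\bar a_i|^2\le(3-\gamma)\|X\|_F^2$ for every matrix $X$.
\end{itemize}
Condition (A1) is an incoherence assumption. Both bounds in (A2) always hold with $\gamma=0$, and the gap excludes symmetries that make recovery impossible. The first bound fails when a nonscalar unitary is diagonal in all three bases. The second fails when all three bases are real, in which case $z$ and $\bar z$ have the same data.

\subsection{Contribution}
\begin{itemize}
\item We give a deterministic condition for the linear convergence of \eqref{eq:kacz}, and we verify it in a ball of constant radius for every admissible triple and most signals.
\item We reach this ball from the same data with $O(\log n)$ changes of basis. This gives global recovery, and a variant tolerates arbitrary noise.
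\item We show that Fourier, Pauli and Haar triples are admissible, and that the stability guarantee fails for two incoherent bases.
\end{itemize}
The bases are deterministic, so the only randomness is in $z$ and the $3n$ observations are dependent. Concentration bounds that need a large oversampling constant are also unavailable. Lemma~\ref{lem:bessel} replaces independence with an inequality whose constants are good enough for $K=3$.

\subsection{Notation}
We write $\dist(x,z)=\min_{|\omega|=1}\|x-\omega z\|$. Note that $\sum_i|x_i|^2=3\|x\|^2$. The largest value of $|a_i^*a_j|$ between different bases is denoted by $\mu$, and (A1) gives $\mu\le(L/n)^{1/4}$. The unitary matrix with columns $(a_i)_{i\in B_k}$ is $U_k$. A \emph{transform} is a multiplication by some $U_k$ or $U_k^*$, together with $O(n)$ scalar operations. The letters $c,C$ denote positive constants that may vary between occurrences. Unless stated otherwise, they depend at most on $L$ and $\gamma$. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$, uniformly over admissible triples.

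\section{Main Result}
\begin{thm}\label{thm:main}
For all $L,\gamma$ there are constants $\kappa,c_0,c,C>0$ and a sequence $\epsilon_n\to0$ with the following property. For every $(L,\gamma)$-admissible triple in $\C^n$, there is a subset $\cG$ of the unit sphere, of normalized measure at least $1-\epsilon_n$, such that the following hold for every $z\in\cG$ and $0<\epsilon<1$.

(a) If $0<\delta<1$ and $\dist(x^{(0)},z)\le c_0\sqrt\delta$, then the iteration \eqref{eq:kacz} satisfies
\begin{equation}\label{eq:rate}
\Pr\Big(\dist^2(x^{(t)},z)\le\epsilon\,\dist^2(x^{(0)},z)\Big)\ge1-\delta-\frac{(1-c/n)^t}{\epsilon}.
\end{equation}

(b) A randomized algorithm, given $y$, uses at most $C\log(n/\epsilon)$ transforms and returns $x$ with $\dist(x,z)\le\epsilon$, with probability at least $1-\epsilon_n$.

(c) A second randomized algorithm runs in time polynomial in $n$ and $\log(1/\epsilon)$. With probability at least $1-\epsilon_n$, simultaneously for all inputs $\hat y\in[0,\infty)^{3n}$, its output satisfies
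\[
\dist(x,z)\le\epsilon+C\|\hat y-y\|.
\]
\end{thm}

Section~\ref{sec:models} verifies admissibility in three models, with these consequences.
\begin{itemize}
\item \emph{Optics.} Most signals are recovered from their magnitudes in the standard, Fourier and chirped Fourier bases, in time $O(n\log n\log(n/\epsilon))$ and without random masks.
\item \emph{Qubits.} Most pure states of $q$ qubits, $n=2^q$, are recovered by measuring all qubits in $X$, all in $Y$, or all in $Z$. If $\hat y_i^2$ are the empirical frequencies from $N$ copies per setting, then $\E(\hat y_i-y_i)^2\le\E(\hat y_i^2-y_i^2)^2/y_i^2\le1/N$. So (c) gives infidelity $O(n/N)$ with probability $0.99$. This order is optimal even among entangled measurements \cite{BM}.
\item \emph{The unitary model.} For three independent Haar bases, unitary invariance gives (a)--(c) for each fixed $z$, with probability $1-o(1)$ over the bases.
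\end{itemize}

The proof has four steps. Theorem~\ref{thm:det} derives convergence from a deterministic condition. Theorem~\ref{thm:gaps} establishes two spectral gaps. Theorem~\ref{thm:basin} uses one of them to verify the condition, and Theorem~\ref{thm:init} uses the other to construct an initial point. In Sections~\ref{sec:gaps}--\ref{sec:init} the signal is Gaussian, $z\sim CN(0,I_n)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z$ be uniform on the unit sphere. The algorithms draw an independent $\varrho$, distributed as the norm of a $CN(0,I_n)$ vector. They multiply the data by $\varrho$ and divide the result by $\varrho$. Then $\varrho z$ is Gaussian, and $\varrho/\sqrt n\to1$ in probability. By Markov's inequality, an event of probability $1-\eta$ has conditional probability at least $1-\sqrt\eta$ for all $z$ outside a set of measure $\sqrt\eta$. It therefore suffices to work with high-probability events for a Gaussian signal.

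Condition \eqref{eq:cond} below is invariant under scaling, so Theorems~\ref{thm:det} and~\ref{thm:basin} give (a). For (b), use Theorem~\ref{thm:init}(a) to come within $c_0$ of $z$, and then apply $\bar T$ a total of $O(\log(1/\epsilon))$ times.

For (c), do the same with Theorem~\ref{thm:init}(b), and project the result onto the unit ball. If $\|\hat y-y\|$ is below a small constant, then \eqref{eq:avg} keeps the iterates within $c_0$ of $z$ and gives the bound. Otherwise the bound follows from $\dist(x,z)\le2$.
\end{proof}

\section{Step 1: Convergence under a deterministic condition}
For $h\in\C^n$ define
\[
d_i=|z_i+h_i|-y_i,\qquad \mathcal I=\{i:\ d_i\ge0\ \text{ or }\ |h_i|\le\kappa y_i/3\},\qquad R(h)=\Big(\sum_{i\in\mathcal I}d_i^2\Big)^{1/2}.
\]
The condition is that, for some $0<c_1\le1$ and with $\kappa=c_1^2/6$,
\begin{equation}\label{eq:cond}
R(h)\ge c_1\|h\|\qquad\text{whenever }\im z^*h=0\text{ and }\|h\|\le c_0\|z\|.
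\end{equation}

\begin{thm}\label{thm:det}
Assume $\|z\|=1$ and \eqref{eq:cond}. Then Theorem~\ref{thm:main}(a) holds for $z$ with $c=c_1^2/6$. Moreover, if $\bar T$ is computed from data $\hat y\ge0$ and $\dist(x,z)\le c_0$, then
\begin{equation}\label{eq:avg}
\dist(\bar Tx,z)\le(1-c_1^2/12)\dist(x,z)+C\|\hat y-y\|.
\end{equation}
\end{thm}

\begin{proof}
The maps commute with global phases. We may therefore assume that $h=x-z$ satisfies $\|h\|=\dist(x,z)$ and $\im z^*h=0$. For $r,w\in\C$ with $r\ne0$ and $(1+\kappa)|r|\ge|w|$,
\begin{equation}\label{eq:scalar}
\Big|\frac{|w|}{|r|}r-w\Big|^2=\frac{|w|}{|r|}\Big(|r-w|^2-(|r|-|w|)^2\Big)\le(1+\kappa)|r-w|^2-(|r|-|w|)^2.
\end{equation}
Since $(1+\kappa)(1-\kappa/3)\ge1+\kappa/3$, every $i\in\mathcal I$ is accepted when the data are exact. Hence
\[
\E_i\|T_ix-z\|^2\le\|h\|^2+\frac{3\kappa\|h\|^2-R(h)^2}{3n}\le\Big(1-\frac cn\Big)\|h\|^2.
\]
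As in \cite{TV}, stop the iteration when its distance to $z$ first exceeds $c_0$. The stopped squared distance is a supermartingale, so stopping occurs with probability at most $\delta$. The squared distance at time $t$, multiplied by the indicator that stopping has not occurred, has mean at most $(1-c/n)^t\dist^2(x^{(0)},z)$. Markov's inequality gives \eqref{eq:rate}.

For \eqref{eq:avg}, put $\nu=\hat y-y$, and let $\hat R^2$ be the sum of $(|x_i|-\hat y_i)^2$ over the accepted indices. If $i\in\mathcal I$ is rejected, then $|d_i|\le\nu_i$. This is clear when $d_i\ge0$, and otherwise $\nu_i\ge\kappa y_i/3\ge|d_i|$. Thus $\hat R\ge c_1\|h\|-\|\nu\|$.

Choose $w_i\in\C$ with $|w_i|=\hat y_i$ and $|w_i-z_i|=|\nu_i|$, and let $x_i'=a_i^*T_i(x)$. By \eqref{eq:scalar},
\[
\sum_i|x_i'-w_i|^2\le(1+\kappa)(\sqrt3\|h\|+\|\nu\|)^2-\hat R^2\le3(1-c_1^2/6)\|h\|^2+C\|\nu\|(\|h\|+\|\nu\|).
\]
Finally, $\bar Tx=\frac13\sum_ix_i'a_i$, so $3\|\bar Tx-z\|^2\le\sum_i|x_i'-z_i|^2$. Taking square roots gives \eqref{eq:avg}.
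\end{proof}

\section{Step 2: A Bessel inequality and two spectral gaps}\label{sec:gaps}
Let $w\sim CN(0,1)$, so that $|w|^2$ is a standard exponential variable. The function $\tau(y)=3-\frac92e^{-y^2/2}$, evaluated at $|w|$, satisfies
\begin{equation}\label{eq:tau}
\tfrac12\le2+\tau\le5,\quad\E\tau=0,\quad\E\tau|w|^2=1,\quad\E\tau^2=\tfrac98,\quad\E\tau^2|w|^2=\tfrac{33}{16}.
\end{equation}
Put $\chi(w)=w/\max(|w|,1/2)$ and $\chi_i=\chi(z_i)$. Define a Hermitian matrix $H$ and a real-linear map $J:\C^n\to\R^{3n}$ by
\[
H=H_1+H_2+H_3,\qquad H_k=\sum_{i\in B_k}\frac{a_ia_i^*}{2+\tau(y_i)},\qquad(Jh)_i=\re(\bar\chi_ih_i).
\]
The matrix $H$ will provide the initial point. The map $J$ is a weighted derivative of $z\mapsto y$, and its real adjoint is $J^T\lambda=\sum_i\lambda_i\chi_ia_i$.

\begin{thm}\label{thm:gaps}
There is $c_2=c_2(\gamma)\in(0,1)$ such that, with high probability,

(a) $h^*Hh\ge(1+c_2)\|h\|^2$ whenever $z^*h=0$;

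(b) $\|Jh\|\ge c_2\|h\|$ whenever $\im z^*h=0$.
\end{thm}

The proof uses four lemmas. The first is the overlap bound behind the monogamy game of Tomamichel, Fehr, Kaniewski and Wehner \cite{TFKW}.

\begin{lemma}\label{lem:mono}
Let $k\ne l$. Let $(P_i)_{i\in B_k}$ and $(P_j')_{j\in B_l}$ be two families of mutually orthogonal projections, and suppose that every $P_i$ commutes with every $P'_j$. Then
\[
\Big\|\Big(\sum_{i\in B_k}a_ia_i^*\otimes P_i\Big)\Big(\sum_{j\in B_l}a_ja_j^*\otimes P_j'\Big)\Big\|\le\mu.
\]
\end{lemma}
\begin{proof}
The product is $\sum_{i,j}(a_i^*a_j)\,a_ia_j^*\otimes P_iP_j'$, and the projections $P_iP_j'$ are mutually orthogonal.
\end{proof}

A \emph{field} is a function $V(z)$ whose values are complex matrices with $n$ rows, such that $\|V\|_2^2=\E\|V\|_F^2<\infty$. Maps on $\C^n$ act on each column. Let $V_{[d]}$ be the component of $V$ of Hermite degree $d$. The energy of $V$ is
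\[
\cE(V)=\sum_dd\,\|V_{[d]}\|_2^2=\frac12\,\E\sum_{\alpha=1}^{2n}\|\partial_\alpha V\|_F^2,
\]
where the derivatives are taken in any real orthonormal frame of $\C^n$. See \cite{Jan} for the standard facts on Hermite expansions used below.

For $i\in B_k$, expand $V_i=a_i^*V$ in the independent variables $(z_j)_{j\in B_k}$. Let $V_i^0,V_i^1,V_i^2$ be the parts whose degree \emph{in the single complex variable $z_i$} is $0$, $1$, and at least $2$. The maps
\[
\Pi_k^pV=\sum_{i\in B_k}a_iV_i^p,\qquad p=0,1,2,
\]
are orthogonal projections that preserve total degree. Put $m_p=\sum_k\|\Pi_k^pV\|_2^2$, so that $m_0+m_1+m_2=3\|V\|_2^2$.

\begin{lemma}\label{lem:orth}
Let $k\ne l$. If $V$ has degree at most $D$, then $\|(I-\Pi_l^0)\Pi_k^2V\|_2\le D^3\mu\|V\|_2$. For a general field, the bound holds with $\sqrt{\cE(V)/D}$ added to the right side.
\end{lemma}

Call a field \emph{regular} if $\|V\|_2=1$, $z^*V=0$ almost surely, and $\cE(V)\le\log^5n$. The next lemma limits how strongly the coordinates of such a field can depend on the corresponding coordinates of $z$ in all three bases at once.

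\begin{lemma}[Bessel inequality]\label{lem:bessel}
Uniformly over regular fields,
\[
2m_2+\frac\gamma3m_1\le m_0+o(1).
\]
\end{lemma}

The last lemma converts a bound for regular fields into a bound for the smallest eigenvalue.

\begin{lemma}\label{lem:gibbs}
Let $Mh=\sum_ia_i\,\mathsf m(z_i)h_i$, where $\mathsf m$ is a fixed bounded Lipschitz function whose values are symmetric real-linear maps of $\C$. Suppose that $\E\re\tr(V^*MV)\ge\lambda$ for all regular fields and all large $n$. Then for every fixed $\epsilon>0$, with high probability, $\re h^*Mh\ge(\lambda-\epsilon)\|h\|^2$ whenever $z^*h=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
Let $V$ be regular.

(a) Put $\omega_i=2+\tau(y_i)$ and $\ell_i=V_i^0/2+V_i^1/3$. Since $\omega_i$ is a radial function of $z_i$, \eqref{eq:tau} gives $\E\omega_i\|\ell_i\|^2=\frac12\|V_i^0\|_2^2+\frac13\|V_i^1\|_2^2$. Completing the square yields
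\[
\E\frac{\|V_i\|^2}{\omega_i}=\frac12\|V_i^0\|_2^2+\frac13\|V_i^1\|_2^2+\E\frac{\|V_i-\omega_i\ell_i\|^2}{\omega_i}.
\]
Let $\Delta=\sum_i\|V_i-\omega_i\ell_i\|_2^2$. Summing over $i$ and using $m_0+m_1+m_2=3$ gives
\[
\E\tr(V^*HV)\ge1+\frac{m_0-2m_2}6+\frac\Delta5.
\]
Suppose that the left side is at most $1+\epsilon$. By Lemma~\ref{lem:bessel}, each of $m_1$, $\Delta$ and $|m_0-2m_2|$ is $O(\epsilon/\gamma)+o(1)$. The same then holds for $|m_0-2|$ and $|m_2-1|$. On the other hand, the part of $\omega_iV_i^0/2$ of degree at least two in $z_i$ is $\tau(y_i)V_i^0/2$. Therefore
\[
\sqrt{m_2}\le\sqrt{9m_0/32}+\tfrac53\sqrt{m_1}+\sqrt\Delta.
\]
This says that $1\le3/4+O(\sqrt{\epsilon/\gamma})+o(1)$, which is false when $\epsilon$ is a small multiple of $\gamma$. Lemma~\ref{lem:gibbs} now proves (a).

(b) Let $b=\E|\chi(w)|^2=4(1-e^{-1/4})>0.8$. Define the symmetric real-linear map
\[
\Gamma(w)u=u-\frac2b\chi\re(\bar\chi u)=\Big(1-\frac{|\chi|^2}b\Big)u-\frac{\chi^2}b\bar u,\qquad\chi=\chi(w).
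\]
As a function of $w$, it is bounded, Lipschitz, even and of mean zero. In particular it has no component of degree $0$ or $1$. For fixed $u$,
\begin{equation}\label{eq:theta}
\E|\Gamma(w)u|^2=\theta|u|^2,\qquad\theta=\frac{2\E|\chi|^4}{b^2}-1\le\frac2b-1<\frac32.
\end{equation}
Take the real inner product of $V_i$ with $V_i^0=\Gamma(z_i)V_i^0+\frac2b\chi_i\re(\bar\chi_iV_i^0)$, and sum over $i$. The Cauchy--Schwarz inequality gives
\[
\sqrt{m_0}\le\sqrt{\theta m_2}+\frac2b\|JV\|_2.
\]
Lemma~\ref{lem:bessel} implies $\theta m_2\le\frac34m_0+o(1)$, and also $m_0\ge\gamma/2$ for large $n$. Thus $\|JV\|_2$ is bounded below by a multiple of $\sqrt\gamma$. Lemma~\ref{lem:gibbs}, applied to $M=J^TJ$, proves the bound for $z^*h=0$.

In general, write $h=tz+h'$ with $t$ real and $z^*h'=0$. The identity
\[
\sum_i\max(y_i,1/2)(Jh)_i=3t\|z\|^2
\]
shows that $\|tz\|\le C\|Jh\|$ when $\|z\|^2\ge n/2$. Also $\|Jh'\|\le\|Jh\|+\sqrt3\|tz\|$. Together with the bound for $h'$, these prove (b).
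\end{proof}

\subsection{Proof of Lemmas~\ref{lem:orth} and~\ref{lem:bessel}}
Let $W$ be the $2n$-dimensional space of homogeneous polynomials of degree one in $z$ and $\bar z$. For each $k$, it is the orthogonal sum of the spaces $W_i=\operatorname{span}\{z_i,\bar z_i\}$, $i\in B_k$. Each column of $V_{[d]}$ is identified isometrically with an element of $\C^n\otimes W^{\otimes d}$ that is symmetric in the last $d$ factors. For $p\le d$ define
\[
Q_k^p=\sum_{i\in B_k}a_ia_i^*\otimes(\text{projection of the $p$-th factor $W$ onto }W_i).
\]
For fixed $k$ these projections commute, and their sum counts the degree of $V_i$ in $z_i$. By Lemma~\ref{lem:mono},
\begin{equation}\label{eq:slots}
\|Q_l^qQ_k^p\|\le\mu\qquad(k\ne l,\ p\ne q).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:orth}]
Sorting by the first one or two factors that are counted gives
\[
I-\Pi_l^0=\sum_rQ_l^r\prod_{j<r}(I-Q_l^j),\qquad\Pi_k^2=\sum_{p<q}Q_k^pQ_k^q\prod_{j<q,\ j\ne p}(I-Q_k^j).
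\]
The product of these sums has at most $d^3$ terms. In each term, one of $p,q$ differs from $r$, so \eqref{eq:slots} bounds its norm by $\mu$. For a general field, the part of degree above $D$ has squared norm at most $\cE(V)/D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Let $V'$ be the part of $V$ of degree at most $D=\lceil\log^6n\rceil$. Then $\|V-V'\|_2=o(1)$, and any fixed power of $D$ times $\mu$ is $o(1)$. Put $u_k=\Pi_k^1V'$, $v_k=\Pi_k^2V'$ and $\Lambda=3-\gamma$. We claim that
\begin{equation}\label{eq:degone}
\Big\|\sum_ku_k\Big\|_2^2\le\Lambda\sum_k\|u_k\|_2^2+o(1).
\end{equation}

Fix a degree $1\le d\le D$. The component of $u_k$ of this degree is the orthogonal sum over $p$ of the tensors
\[
u_k^p=Q_k^p\prod_{q\ne p}(I-Q_k^q)V_{[d]}.
\]
By \eqref{eq:slots}, $|\langle u_k^p,u_l^q\rangle|\le\mu$ when $p\ne q$. It remains to estimate $\|\sum_ku_k^p\|^2$ for each $p$.

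Let $\Omega^p$ project $\C^n$ together with the $p$-th factor $W$ onto the linear field $z=\sum_{i\in B_k}a_iz_i$. Then $\Omega^p\le Q_k^p$ for all $k$. Every element of $\C^n\otimes W$ is a field $Xz+X'\bar z$, and it is orthogonal to $z$ exactly when $\tr X=0$. Its image under $Q_k^p$ has squared norm $\sum_{i\in B_k}(|a_i^*Xa_i|^2+|a_i^*X'\bar a_i|^2)$. Thus (A2) says that $\|\sum_k(Q_k^p-\Omega^p)\|\le\Lambda$, and so
\begin{equation}\label{eq:omega}
\Big\|\sum_ku_k^p\Big\|^2\le\Lambda\sum_k\|u_k^p\|^2+3\sum_k\|\Omega^pu_k^p\|^2.
\end{equation}

Since $\Omega^p=\Omega^pQ_l^p$ for $l\ne k$, \eqref{eq:slots} gives $\|\Omega^pu_k^p-\Omega^pV_{[d]}\|\le d\mu$. Differentiation is $\sqrt d$ times contraction in one factor. With $\dv V=\sum_{i\in B_1}\partial_{z_i}V_i$, this means that
\[
\sum_p\|\Omega^pV_{[d]}\|^2=\frac1n\|\dv V_{[d]}\|_2^2.
\]
Multiplication by $\bar z_i$ equals $\partial_{z_i}+(\partial_{\bar z_i})^*$. Hence the component of degree $d-1$ of the equation $z^*V=0$ reads
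\[
\dv V_{[d]}=-\sum_{i\in B_1}(\partial_{\bar z_i})^*(V_{[d-2]})_i,
\]
where $V_{[-1]}=0$. The right side is the adjoint of a gradient on polynomials of degree $d-1$, so its norm is at most $\sqrt d$. The last term of \eqref{eq:omega}, summed over $p$ and $d$, is therefore $O(D^2/n+D^4\mu^2)$. This proves \eqref{eq:degone}.

Now set $Z=\sum_k(v_k+u_k/\Lambda)$ and $S=\sum_k(\|v_k\|_2^2+\|u_k\|_2^2/\Lambda)$. Lemma~\ref{lem:orth} and \eqref{eq:degone} give $\|Z\|_2^2\le S+o(1)$. Also $S=\langle V',Z\rangle\le(1+\|Z\|_2^2)/2$. Hence $S\le1+o(1)$, which means that
\[
m_2+m_1/\Lambda\le(m_0+m_1+m_2)/3+o(1).
\]
The lemma follows because $3/\Lambda-1\ge\gamma/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gibbs}}
\begin{proof}
Regard all operators as real $2n\times2n$ matrices. Let $P$ project onto $\{h:z^*h=0\}$, and let $\tilde M=PMP+C_0(I-P)$, where $C_0\ge\sup\|M\|$. For $0\le\beta\le\log^2n$, put $G=e^{-\beta\tilde M/2}$ and $V=PG$. Reading the $2n$ columns of $V$ as vectors in $\C^n$ gives a field with $z^*V=0$. The choice of $C_0$ ensures that $\tr G^2\le2\|V\|_F^2$.

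Let $M_k$ be the part of $M$ coming from $B_k$. The matrix $\sum_\alpha(\partial_\alpha M_k)^2$ does not depend on the frame. In the frame of the $k$-th basis it is block diagonal with bounded blocks. Since also $\|\partial_\alpha P\|\le C/\|z\|$, we obtain
\[
\Big\|\sum_\alpha(\partial_\alpha\tilde M)^2\Big\|+\Big\|\sum_\alpha(\partial_\alpha P)^2\Big\|\le C\big(1+n/\|z\|^2\big).
\]
In an eigenbasis of $\tilde M$, the entries of $\partial_\alpha G$ are those of $\partial_\alpha\tilde M$ times divided differences of $e^{-\beta x/2}$. Each divided difference is at most $\beta/2$ times the larger of the two function values. Thus $\|\partial_\alpha G\|_F^2\le\frac{\beta^2}2\tr\big(G^2(\partial_\alpha\tilde M)^2\big)$, and
\[
\sum_\alpha\|\partial_\alpha V\|_F^2\le C(1+\beta^2)\big(1+n/\|z\|^2\big)\|V\|_F^2.
\]
We have $e^{-C\beta}\le\|V\|_F^2\le2ne^{C\beta}$, so the event $\|z\|^2<n/2$ makes an exponentially small relative contribution to the expectation. Hence $V/\|V\|_2$ is regular for large $n$.

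By hypothesis, $\mathcal Z(\beta)=\E\tr(Pe^{-\beta\tilde M})=\|V\|_2^2$ satisfies $-\mathcal Z'\ge\lambda\mathcal Z$. Therefore $\mathcal Z(\beta)\le2ne^{-\lambda\beta}$. By Markov's inequality, an eigenvalue below $\lambda-\epsilon$ on the range of $P$ has probability at most $2ne^{-\epsilon\log^2n}$.
\end{proof}

\section{Step 3: The deterministic condition for admissible bases}
\begin{thm}\label{thm:basin}
There are $c_0,c_1>0$, depending only on $L$ and $\gamma$, such that \eqref{eq:cond} holds with high probability.
\end{thm}

Theorem~\ref{thm:gaps}(b) handles errors $h$ whose coordinates are all small. Large coordinates cannot simply be discarded, because a vector can be sparse in all three bases at once. We control them with dual certificates that are almost nonnegative. In this section $c,C$ are absolute constants, while $C_\eta$ may depend on $\eta$ and $L$.

Fix $0<\eta<1$. For a scale $s\ge\eta^4$, put $\rho=s/n$ and $\zeta=\rho^{1/8}$. A vector $u$ is \emph{certified} if there is $\lambda\in\R^{3n}$ with
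\begin{equation}\label{eq:cert}
\|\lambda\|\le C\sqrt s,\qquad\min_i\lambda_i\ge-C\zeta,\qquad\|u-J^T\lambda\|\le\eta\sqrt s.
\end{equation}

\begin{lemma}\label{lem:cert}
Suppose that $\rho$ is sufficiently small in terms of $\eta$ and $L$. Let $u$ be a deterministic vector with $\|u\|\le2\sqrt s$ and $\max_{i\in B_l}|u_i|\le M$, for some $l$ and some $M\ge\zeta$. Then $u$ is certified with probability at least $1-\exp(-c\eta^2s/M^2)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Let $0<\kappa\le1$ and $\eta\le\kappa/3$. We show that if $c_0$ is small in terms of $\eta$ and $L$, then with high probability
\begin{equation}\label{eq:goal}
\|Jh\|\le CR(h)+C\eta\|h\|\qquad\text{for all }\|h\|\le c_0\|z\|.
\end{equation}
Since $C$ is absolute, we may then choose $c_1=c_2/(2C)$, $\kappa=c_1^2/6$ and $\eta=\min(\kappa/3,c_1)$. Theorem~\ref{thm:gaps}(b) then gives \eqref{eq:cond}.

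\emph{Small coordinates.} Let $h_i^{\rad}=\re(\bar z_ih_i)/y_i$. Then $(Jh)_i=|\chi_i|h_i^{\rad}$ and
\[
h_i^{\rad}\le d_i\le h_i^{\rad}+|h_i|^2/(2y_i).
\]
Let $\cS=\{i:|h_i|>\eta^2\}$, and take $i\notin\cS$. If $y_i<\eta$, then $|(Jh)_i|\le2\eta|h_i|$. If $y_i\ge\eta$, then $i\in\mathcal I$ and $|(Jh)_i|\le|d_i|+\eta|h_i|/2$. Consequently
\begin{equation}\label{eq:small}
\|(Jh)_+\|\le R(h),\qquad\|(Jh)_{\cS^c}\|\le R(h)+4\eta\|h\|.
\end{equation}

If $\|h\|\le\eta^2$, then $\cS$ is empty and we are done. Otherwise choose $s=2^j\eta^4$ with $s/2<\|h\|^2\le s$. On the event $\|z\|^2\le2n$ we have $\rho\le4c_0^2$, and there are $O(\log n)$ possible scales. Fix $k$, and let $\cU$ be the set of vectors of norm at most $\sqrt s$ with at most $s/\eta^4$ nonzero coordinates in the $k$-th basis. Since $|\cS\cap B_k|\le s/\eta^4$, it suffices to prove
\begin{equation}\label{eq:test}
\re u^*h\le C\sqrt s\,R(h)+C\eta s\qquad\text{for all }u\in\cU.
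\end{equation}

Every certified vector satisfies the inequality in \eqref{eq:test}. Indeed, \eqref{eq:cert} gives
\[
\re u^*h\le\eta s+\|\lambda\|\big(\|(Jh)_{\cS^c}\|+\|(Jh)_+\|\big)+C\zeta\sum_{i\in\cS}|h_i|.
\]
The last sum is at most $3s/\eta^2$. So \eqref{eq:small} gives the claim once $\zeta\le\eta^3$.

\emph{Two nets.} Fix $l\ne k$. We use Maurey's empirical method, as in \cite{RV}. Each $u\in\cU$ is a convex combination of $0$ and the vectors $\omega\sqrt2\,\eta^{-2}s\,a_i$, where $\omega\in\{\pm1,\pm\ii\}$ and $i\in B_k$. Let $\tilde u$ be the average of $N=\lceil s\rho^{1/4}\rceil$ independent samples from this combination. The fourth moment bound for independent sums and (A1) give
\[
\E\sum_{j\in B_l}|u_j-\tilde u_j|^4\le\frac{C_\eta s^4}{nN^2}\le C_\eta s\rho^{1/2}.
\]
There are at most $\binom{4n+N}N$ possible averages. For each average that approximates some element of $\cU$ to this accuracy, select one such element. This gives a deterministic set $\cN_0\subset\cU$ such that every $u\in\cU$ has a point $v\in\cN_0$ with
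\begin{equation}\label{eq:l4}
\sum_{j\in B_l}|u_j-v_j|^4\le C_\eta s\rho^{1/2},\qquad\text{and}\qquad\log|\cN_0|\le Cs\rho^{1/4}\log(1/\rho).
\end{equation}
If $s\rho^{1/4}\le1$, we take $\cN_0=\{0\}$ instead; then (A1) and convexity give \eqref{eq:l4} directly. Also let $\cN_1\subset\cU$ be a Euclidean $\eta\sqrt s$-net, with $\log|\cN_1|\le C_\eta s\log(1/\rho)$. It suffices to prove \eqref{eq:test} on $\cN_1$.

For each $u\in\cN_1$, fix $v$ as in \eqref{eq:l4}. Put $M=\rho^{-1/16}$. Splitting the coordinates in the $l$-th basis by their modulus, write
\[
u=v^{\le M}+(u-v)^{\le\zeta}+(u-v)^{>\zeta}+v^{>M}.
\]

The first two terms are certified with high probability. For the first term, Lemma~\ref{lem:cert} has exponent $c\eta^2s\rho^{1/8}$. This is at least $2\log|\cN_0|$ for small $\rho$, and it is at least $c\eta^2n^{1/10}$ when $s\rho^{1/4}>1$. In the remaining case the first term is zero. For the second term the exponent is $c\eta^2s\rho^{-1/4}$. This is at least $2\log|\cN_1|$ and at least $c\eta^5n^{1/4}$. A union bound covers both nets and all scales.

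The third term has squared norm at most $C_\eta s\rho^{1/2}/\zeta^2\le\eta^2s$.

The fourth term is supported on a set $A\subset B_l$ with $|A|\le s\rho^{1/8}$. With high probability, $\sum_{i\in A}y_i^2\le C|A|\log(en/|A|)$ for all $A\subset B_l$. This follows from $\E e^{y_i^2/2}=2$ and a union bound. Since $|h_i|\le2y_i+(d_i)_+$,
\[
|(v^{>M})^*h|\le\sqrt s\Big(R(h)+C\sqrt{s\rho^{1/8}\log(1/\rho)}\Big)\le\sqrt s\,R(h)+\eta s.
\]
This proves \eqref{eq:test}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}
The construction resembles Gross's golfing scheme \cite{Gro}. No fresh measurements are available, so the residual left by one basis is passed to the other two.

\begin{proof}
Here $o(\cdot)$ refers to $\rho\to0$, uniformly in $u$, with $\eta$, $L$ and the number of steps fixed. Since $n\ge\eta^4/\rho$, we also have $\mu\to0$.

\emph{Construction.} Set $\lambda_i^0=0$ for $i\notin B_l$, and
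\[
\lambda_i^0=\frac2b\Big(\re(\bar\chi_iu_i)+|\re(\bar\chi_iu_i)|\,\mathbf 1\{|u_i|>\zeta\}\Big),\qquad i\in B_l.
\]
Then $-C\zeta\le\lambda_i^0\le CM$. Let $G_l^0=u-J^T\lambda^0$, and let $G_k^0=0$ for $k\ne l$. Define recursively
\[
F_k^t=\frac12\sum_{k'\ne k}G_{k'}^t,\qquad
\lambda_i^{t+1}=\frac2b\re(\bar\chi_ia_i^*F_k^t)\quad(i\in B_k),\qquad
G_k^{t+1}=\sum_{i\in B_k}a_i\Gamma(z_i)a_i^*F_k^t.
\]
Since $\sum_kF_k^t=\sum_kG_k^t$, we have $u-J^T(\lambda^0+\dots+\lambda^t)=\sum_kG_k^t$. The product rule in the frame of the $k$-th basis gives $\|G_k^t\|_2^2+\cE(G_k^t)\le C^{t+1}s$.

\emph{Decay of the residual.} We claim that
\begin{equation}\label{eq:cavity}
\|\Pi_k^0G_k^t\|_2+\|(I-\Pi_{k'}^0)G_k^t\|_2=o(\sqrt s)\qquad(k'\ne k).
\end{equation}
By Lemma~\ref{lem:orth} and the energy bound, the part $\Pi_k^2G_k^t$ contributes only $o(\sqrt s)$.

For $t=0$, the coordinate $a_i^*G_l^0$, $i\in B_l$, is $\Gamma(z_i)u_i$ plus an odd function of $z_i$ that is present only when $|u_i|>\zeta$. Hence $\Pi_l^0G_l^0=0$, and
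\[
\Pi_l^1G_l^0=\sum_{i\in B_l}a_i(\alpha_iz_i+\beta_i\bar z_i),\qquad\sum_i(|\alpha_i|+|\beta_i|)\le Cs/\zeta.
\]
The image of $a_iz_i$ or $a_i\bar z_i$ under $I-\Pi_{k'}^0$ has squared norm $\sum_{j\in B_{k'}}|a_j^*a_i|^4\le L/n$. This part therefore contributes at most $C\sqrt{L/n}\,s/\zeta=o(\sqrt s)$.

If \eqref{eq:cavity} holds at time $t$, then $F_k^t$ is within $o(\sqrt s)$ of the range of $\Pi_k^0$. Applying $\Gamma(z_i)$ to each coordinate maps that range into the range of $\Pi_k^2$. This gives \eqref{eq:cavity} at time $t+1$.

By \eqref{eq:cavity}, the three fields $G_k^t$ have pairwise inner products $o(s)$. So \eqref{eq:theta} yields
\[
\sum_k\|G_k^{t+1}\|_2^2=\theta\sum_k\|F_k^t\|_2^2+o(s)\le\frac34\sum_k\|G_k^t\|_2^2+o(s).
\]
Choose $T=T(\eta)$ so that $\|\sum_kG_k^T\|_2\le\eta\sqrt s/20$ for small $\rho$. Summing the geometric series gives $\sum_{t\le T}\|\lambda^t\|_2\le C\sqrt s$.

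\emph{The corrections have small entries.} Fix $\vartheta>0$ and $t<T$. For small $\rho$, the field $G_k^t$ is within $\vartheta\sqrt s$ of a field $Y$ with $\Pi_k^0Y=0$, $\|Y\|_2\le C\sqrt s$ and degree at most $D=D(\vartheta,T)$. A Hermite basis polynomial in $(z_i)_{i\in B_k}$ can occur in $Y_i$ only if it involves $z_i$. It therefore occurs in at most $D$ of the $Y_i$, $i\in B_k$. For $j\in B_{k'}$ with $k'\ne k$, the Cauchy--Schwarz inequality gives
\[
\|Y_j\|_2^2\le D\sum_{i\in B_k}|a_j^*a_i|^2\|Y_i\|_2^2.
\]
Hypercontractivity gives $\E|Y_j|^4\le9^D\|Y_j\|_2^4$. By Minkowski's inequality and (A1),
\[
\sum_{j\in B_{k'}}\E|Y_j|^4\le9^DD^2\frac Ln\|Y\|_2^4=O(s\rho).
\]
The coordinates of $Y$ in $B_{k'}$ that exceed $\zeta/(CT)$ thus have expected total square $O(s\rho/\zeta^2)=o(s)$. Since $\vartheta$ is arbitrary, clipping the entries of $\lambda^1+\dots+\lambda^T$ to $[-\zeta,\zeta]$ changes this vector by $o(\sqrt s)$ in $\|\cdot\|_2$.

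\emph{Concentration.} Define
\[
\Phi(z)=\min\big\{\|u-J^T\lambda\|:\ \|\lambda\|\le C\sqrt s,\ -C\zeta\le\lambda_i\le CM\big\}.
\]
Use $\lambda^0$ plus the clipped sum as a candidate. Markov's inequality shows that $\Phi\le\eta\sqrt s/2$ with probability at least $1/2$. The feasible set is deterministic and $\chi$ is $2$-Lipschitz, so $\Phi$ is $CM$-Lipschitz in $z$. Gaussian concentration completes the proof.
\end{proof}

\section{Step 4: Initialization}\label{sec:init}
\begin{thm}\label{thm:init}
For every fixed $\vartheta_0>0$ there are $\delta_0>0$ and two algorithms such that the following hold with high probability.

(a) Given $y$, the first uses $O(\log n)$ transforms and returns $x$ with $\dist(x,z)\le\vartheta_0\sqrt n$.

(b) Given any $\hat y\ge0$ with $\|\hat y-y\|\le\delta_0\sqrt n$, the second returns such an $x$ in polynomial time.
\end{thm}

The lowest eigenvector of $H$ is only partly correlated with $z$. We improve it by message passing between the bases, in the style of orthogonal and vector approximate message passing \cite{MP,RSF}:
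\begin{equation}\label{eq:amp}
u_k^t=\sum_{i\in B_k}f_t(a_i^*r_k^t,y_i)\,a_i,\qquad r_k^{t+1}=\frac12\sum_{l\ne k}u_l^t.
\end{equation}
Each $f_t(r,y)$ is continuous, is Lipschitz in $r$ uniformly in $y$, and is \emph{equivariant}: $f_t(\omega r,y)=\omega f_t(r,y)$ for $|\omega|=1$.

Let $w\sim CN(0,1)$ and $\xi\sim CN(0,\sigma^2)$ be independent. Call $f$ \emph{unbiased at level $\sigma$} if $e=f(w+\xi,|w|)-w$ satisfies $\E e\bar w=\E e\bar\xi=0$. Given $\sigma_0>0$, define a circular Gaussian sequence $(\xi_t)$, independent of $w$, as follows. The variable $\xi_0$ has variance $\sigma_0^2$ and is independent of the others, and
\[
e_t=f_t(w+\xi_t,|w|)-w,\qquad\E\bar\xi_{s+1}\xi_{t+1}=\tfrac12\E\bar e_se_t,\qquad\sigma_t^2=\E|\xi_t|^2.
\]

\begin{lemma}[State evolution]\label{lem:se}
Suppose that each $\sigma_t$ is positive and $f_t$ is unbiased at level $\sigma_t$. Start \eqref{eq:amp} from $r_k^0=z+\sigma_0g$, where $g\sim CN(0,I_n)$ is independent of $z$, and put $e_k^t=u_k^t-z$. Then for fixed $s,t$, in probability,
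\[
\frac1nz^*e_k^t\to0,\qquad\frac1n(e_k^s)^*e_l^t\to\mathbf 1\{k=l\}\,\E\bar e_se_t.
\]
Moreover, for each $\vartheta>0$ there is $M$ such that, with high probability, $u_k^t$ is within $\vartheta\sqrt n$ of a vector $x$ with $\sum_{i=1}^{3n}|x_i|^4\le Mn$.
\end{lemma}

\begin{lemma}\label{lem:scalar}
For every $\sigma>0$ there is an equivariant function $f$, Lipschitz in $(r,y)$ and unbiased at level $\sigma$, with $0<\frac12\E|e|^2\le0.99\,\sigma^2$.
\end{lemma}

The proof of Theorem~\ref{thm:init} compares the algorithm with an auxiliary run whose first phase converges to the eigenvector. This device is due to Mondelli and Venkataramanan \cite{MoV}; see also \cite{MDX}.

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Let $\sigma_*^2=17/14$. Starting at level $\sigma_*$, choose a fixed number of functions from Lemma~\ref{lem:scalar} that bring the level below $\vartheta_0/4$. Let $\Psi(r_1,r_2,r_3;y)$ be the first of the three messages after these steps of \eqref{eq:amp}. The map $\Psi$ commutes with global phases, and its Lipschitz constant does not depend on $n$. The algorithm computes a lowest unit eigenvector $v$ of $H$ and returns
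\begin{equation}\label{eq:output}
\Psi(r_1,r_2,r_3;y),\qquad r_k=2\sqrt{57n/14}\;H_kv.
\end{equation}

For the auxiliary run, start as in Lemma~\ref{lem:se} with $\sigma_0=\sigma_*$, and use $f_t(r,y)=\tau(y)r$. By \eqref{eq:tau}, this function is unbiased, and
\[
\E|e_t|^2=\tfrac{17}{16}+\tfrac98\sigma_t^2,\qquad\E|\xi_{t+2}-\xi_{t+1}|^2=\tfrac9{16}\E|\xi_{t+1}-\xi_t|^2.
\]
Hence $\sigma_t=\sigma_*$ for all $t$. For a large fixed $T$, the differences $\Delta_k=r_k^{T+1}-r_k^T$ have norm at most $C(3/4)^T\sqrt n$ with high probability.

Let $u=\frac12\sum_ku_k^T$. Then $\|u\|^2/n\to\frac94+\frac32\sigma_*^2=\frac{57}{14}$. The identities $u=r_k^{T+1}+u_k^T/2$ and $\sum_kr_k^{T+1}=2u$ give
\[
2H_ku=r_k^T+2H_k\Delta_k,\qquad\|Hu-u\|\le C(3/4)^T\sqrt n.
\]
By Theorem~\ref{thm:gaps}(a), the second smallest eigenvalue of $H$ is at least $1+c_2$. So for large $T$, the smallest eigenvalue is at most $1+c_2/2$, and $\dist(\sqrt{57n/14}\,v,u)\le C(3/4)^T\sqrt n$. Up to a common phase, the vectors $r_k$ in \eqref{eq:output} are therefore within $C(3/4)^T\sqrt n$ of the vectors $r_k^T$.

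Apply Lemma~\ref{lem:se} to $T$ linear steps followed by the steps of $\Psi$. With high probability it gives $\|\Psi(r_1^T,r_2^T,r_3^T;y)-z\|\le\vartheta_0\sqrt n/3$. Since $\Psi$ does not depend on $T$, a large $T$ shows that \eqref{eq:output} has error at most $\vartheta_0\sqrt n/2$. It suffices to compute $v$ to a small fixed accuracy. The power method for $6I-H$ does so from a random start in $O(\log n)$ steps. This proves (a).

For (b), form $\hat H$ and $\hat H_k$ from $\hat y$, and fix a small $\vartheta>0$. By the preceding argument and the last part of Lemma~\ref{lem:se}, there is $M=M(\vartheta)\ge4$ such that, with high probability, some unit vector $x$ satisfies $\|x-v\|\le\vartheta$ and $\sum_i|x_i|^4\le M/n$. Solve, to accuracy $\vartheta$, the convex program
\[
\min\ \tr(\hat HX)\quad\text{subject to}\quad X\succeq0,\quad\tr X=1,\quad\sum_i(a_i^*Xa_i)^2\le M/n.
\]
The function $1/(2+\tau)$ is Lipschitz. So every feasible $X$ has $|\tr((\hat H-H)X)|\le C\delta_0\sqrt M$, which is at most $\vartheta$ for small $\delta_0$. Since $xx^*$ is feasible, the solution satisfies $\tr(HX)\le v^*Hv+C\vartheta$. The spectral gap gives $v^*Xv\ge1-C\vartheta$. Hence a leading unit eigenvector $\hat v$ of $X$ satisfies $\dist(\hat v,v)\le C\sqrt\vartheta$. H\"older's inequality also gives
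\[
\|(\hat H_k-H_k)v\|\le C\vartheta+C\sqrt{\delta_0}\,M^{1/4}.
\]
Use $\hat v,\hat H_k,\hat y$ in \eqref{eq:output}. Choosing first $\vartheta$ and then $\delta_0$ small enough proves (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:se}}
We first show that polynomial statistics have the same limits for all incoherent triples, and then compute the limits for Haar bases. Related graph expansions appear in \cite{MS,DB,GJKP}. The conditioning argument is that of \cite{Bol,RSF}.

\begin{proof}
\emph{Universality.} Call $z$ and $g$ \emph{tree vectors}. If $x^1,\dots,x^{2d+1}$ are tree vectors, then so is
\[
\sum_{i\in B_k}a_i\,x_i^1\cdots x_i^{d+1}\,\overline{x_i^{d+2}\cdots x_i^{2d+1}}.
\]
For tree vectors $x^1,\dots,x^{2d}$, consider the statistic
\[
S=\frac1n\sum_{i\in B_k}x_i^1\cdots x_i^d\,\overline{x_i^{d+1}\cdots x_i^{2d}}.
\]
We claim that $\E S=S_\infty+O(\mu)$ and $\operatorname{Var}S=O(1/n)$, where $S_\infty$ does not depend on the bases.

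By Wick's formula, $n\E S$ is a finite sum of terms $\sum_{(i_v)}\prod_{v\to v'}a_{i_v}^*a_{i_{v'}}$. Each term comes from a connected directed multigraph. Every vertex $v$ has a color $k(v)$, its index $i_v$ ranges over $B_{k(v)}$, and its in-degree equals its out-degree. Follow an Euler tour $v_1,\dots,v_q$ and put $P_i=a_ia_i^*$. The term becomes the trace of
\[
\mathcal W=\sum_{(i_v)}P_{i_{v_q}}\cdots P_{i_{v_1}}.
\]
Two operations shorten the word $v_1\dots v_q$ without changing $\mathcal W$. A letter that occurs only once can be deleted. Two adjacent letters of the same color can be identified throughout the word, and one of the two adjacent occurrences can then be deleted. These operations do not depend on the bases. If they empty the word, then $\tr\mathcal W=n$.

Otherwise we reach a word in which every letter repeats and adjacent letters have different colors. Give each letter $v$ an auxiliary copy of $\C^n$ with standard basis $(\delta_i)$. Define the isometry $Y_v=\sum_iP_i\otimes\delta_i$ and the projection $Q_v=\sum_iP_i\otimes\delta_i\delta_i^*$, with sums over $B_{k(v)}$. Then $\mathcal W$ is obtained by applying $Y_v$ at the first occurrence of $v$, $Y_v^*$ at the last, and $Q_v$ at the others. All these factors are contractions.

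Consider the first position at which a letter $v$ repeats. The preceding letter $v'$ has a different color and has just made its first appearance. Since $Q_{v'}Y_{v'}=Y_{v'}$ and $Y_v^*Q_v=Y_v^*$, we may insert $Q_vQ_{v'}$ between these two factors. Lemma~\ref{lem:mono} gives $\|\mathcal W\|\le\mu$, so $|\tr\mathcal W|\le n\mu$. This proves the claim about the mean. In $\E|S|^2$, the disconnected graphs sum to $|\E S|^2$, and each connected graph contributes at most $n/n^2$. This proves the variance bound.

\emph{Polynomial iterations.} Replace each $e_t$, viewed as a function of $(w,\xi_t)$, by an equivariant polynomial $p_t$. We require $p_t$ to be orthogonal to $w$ and $\xi_t$, to have the same $L^2$ norm as $e_t$, and to depend on $\xi_t$. Such polynomials approximate $e_t$ arbitrarily well in $L^2$: truncate the Hermite expansion, add a small multiple of $(|\xi_t|^2-2\sigma_t^2)\xi_t$ if necessary, and rescale. The modified iteration is
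\[
\tilde\xi_k^0=\sigma_0g,\qquad\tilde e_k^t=\sum_{i\in B_k}p_t(z_i,a_i^*\tilde\xi_k^t)\,a_i,\qquad\tilde\xi_k^{t+1}=\frac12\sum_{l\ne k}\tilde e_l^t.
\]
Its Gaussian sequence $(\tilde\xi_t)$ has the same variances $\sigma_t^2$. Its covariance matrices are nonsingular by induction, because each $p_t(w,\tilde\xi_t)$ involves a new variable.

Suppose for now that the $U_k$ are independent Haar matrices. We prove two statements by induction on $t$, with convergence in probability.
\begin{itemize}
\item[(i)] The joint empirical moments of $U_k^*(z,\tilde\xi_k^0,\dots,\tilde\xi_k^t)$ converge to those of $(w,\tilde\xi_0,\dots,\tilde\xi_t)$.
\item[(ii)] For $s,s'<t$ and $l\ne k$, the inner products of $\tilde e_k^s$ with $z$, $g$ and $\tilde e_l^{s'}$ are $o(n)$.
\end{itemize}
Both are clear for $t=0$. Given the multiplications already performed, $U_k$ is known on a subspace of bounded dimension and is Haar on its complement. A new multiplication returns the image of the known part of its input, plus a uniformly directed vector in the complement. The latter is a multiple of a fresh Gaussian vector, up to $o(1)$ multiples of known vectors.

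The variable $p_t(w,\tilde\xi_t)$ is orthogonal to $w$ and $\tilde\xi_t$. By Gaussian regression, it is orthogonal to every $\tilde\xi_s$. So by (i), and up to an error of norm $o(\sqrt n)$, the vector $\tilde e_k^t$ is a combination of the earlier $\tilde e_k^s$ and a fresh Gaussian vector. This proves (ii) at time $t+1$.

It follows that $\tilde\xi_k^{t+1}$ is asymptotically orthogonal to $z,g,\tilde e_k^0,\dots,\tilde e_k^t$, and has the prescribed inner products with the vectors $\tilde\xi_k^s$, $s\le t+1$. Hence $U_k^*\tilde\xi_k^{t+1}$ is given by the corresponding Gaussian regression with fresh noise. The error consists of $o(1)$ multiples of vectors with bounded empirical moments. This proves (i) at time $t+1$.

All these iterates are linear combinations of tree vectors, and $\mu\to0$ in probability for Haar bases. By universality, (ii) and the phase-invariant moments in (i) have the same limits for every admissible triple. Apply the method of moments to the empirical law averaged over a global phase. It follows that (i) extends to all continuous phase-invariant test functions of polynomial growth.

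\emph{Approximation.} Use the test function $|e_t-p_t|^2$. With high probability,
\[
\|e_k^t-\tilde e_k^t\|\le\operatorname{Lip}(f_t)\,\|r_k^t-z-\tilde\xi_k^t\|+\big(\|e_t-p_t\|_{L^2}+o(1)\big)\sqrt n.
\]
By induction, the two iterations can be made arbitrarily close on the scale $\sqrt n$. The covariances of the modified Gaussian sequence converge to the original ones, by the same induction and continuity. This proves the stated limits. Finally, the empirical fourth moment of $z+\tilde e_k^t$ in each basis is a combination of statistics $S$, so it converges to a finite constant.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scalar}}
\begin{proof}
Put $r=w+\xi$ and $q=1/(1+\sigma^2)$. For $p\in\{1,2\}$, let $\varphi=|w|^pr/|r|$, and let $\alpha w+\beta r$ be its orthogonal projection onto the span of $w$ and $r$. Then $f=(\varphi-\beta r)/\alpha$ is an unbiased function of $(r,|w|)$. With $A=\sqrt q\,\E|w|^p|r|$,
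\[
\frac{\E|e|^2}{2\sigma^2}=\frac{q\big(\E|\varphi|^2-A^2-(1-q)\alpha^2\big)}{2(1-q)\alpha^2}.
\]

If $q\le3/4$, take $p=2$. Conditioning on $r$ gives $A=\frac{\sqrt\pi}2(1+q/2)$ and $\alpha=\sqrt{\pi q}/2$, while $\E|\varphi|^2=2$. The ratio equals
\[
1-\frac{3-8/\pi-3q^2/4}{2(1-q)}\le1-\frac{0.031}2<0.985.
\]

If $q>3/4$, take $p=1$. The classical formulas for correlated complex Gaussian variables give
\[
A(q)=\frac\pi4\,{}_2F_1\big(-\tfrac12,-\tfrac12;1;q\big),\qquad
\alpha=\frac12\E\frac{\bar wr}{|w||r|}=\frac{\pi\sqrt q}8\,{}_2F_1\big(\tfrac12,\tfrac12;2;q\big)=2\sqrt q\,A'(q).
\]
The power series of $A$ has positive coefficients, with $A(1)=1$ and $A'(1)=1/4$. Hence $1-A^2\le(1-q)/2$ and $A'(q)\ge\frac\pi{16}(1+q/8)$. The ratio is
\[
\frac{1-A^2}{8(1-q)A'^2}-\frac q2\le\frac{16}{\pi^2}\Big(\frac{32}{35}\Big)^2-\frac38<0.985.
\]

Finally, replace $\varphi$ by $\min(|w|,M)^p\,r/\max(|r|,1/M)$ and recompute $\alpha$ and $\beta$. The resulting $f$ is Lipschitz and unbiased. Its ratio is below $0.99$ for large $M$, by convergence in $L^2$. The ratio is positive because the new $\varphi$ is bounded and nonzero, and therefore not linear.
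\end{proof}

\section{The Fourier, Pauli and unitary models}\label{sec:models}
\begin{prop}\label{prop:models}
The following triples are admissible.

(a) For large $n$, the standard basis, the Fourier basis, and the Fourier basis multiplied entrywise by the chirp $(e^{\pi\ii t(t+n)/n})_t$, with $(L,\gamma)=(1,1/2)$.

(b) For $n=2^q$, the product eigenbases of the Pauli matrices $X$, $Y$ and $Z$, with $(L,\gamma)=(1,1)$.

(c) With probability $1-o(1)$, three independent Haar bases, with $(L,\gamma)=(16,1)$.
\end{prop}

\begin{proof}
The best constants in (A2) are the norms of the Gram matrices $(|a_i^*a_j|^2-1/n)$ and $((a_i^*a_j)^2)$. In (a) and (b) the bases are mutually unbiased, meaning that $|a_i^*a_j|^2=1/n$ between different bases. For (a), this uses the fact that the nontrivial periodic autocorrelations of the chirp vanish. So (A1) holds with $L=1$, and the first Gram matrix has norm $1$. The second has identity blocks on its diagonal and blocks of Frobenius norm $1$ elsewhere.

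(a) The block between the first two bases is $n^{-1}(e^{4\pi\ii jt/n})$, which has norm at most $\sqrt{2/n}$. The second Gram matrix therefore has norm at most $1+\sqrt2+\sqrt{2/n}\le5/2$ for large $n$.

(b) In the basis belonging to a Pauli matrix $\varsigma$, the projection onto the span of the vectors $a_i\otimes a_i$ is $((I+\varsigma\otimes\varsigma)/2)^{\otimes q}$. These three projections commute. Their product is zero, because $(X\otimes X)(Y\otimes Y)(Z\otimes Z)=-I$. Their sum thus has norm at most $2$.

(c) A uniform unit vector $u$ has $\E\|u\|_{\ell_4}^4=2/(n+1)$. Concentration on the sphere gives $\|u\|_{\ell_4}\le2n^{-1/4}$ with probability $1-Ce^{-c\sqrt n}$, and (A1) follows.

For (A2), let $U$ be Haar, and let $G$ be either $(|U_{ij}|^2-1/n)$ or $(U_{ij}^2)$. The diagonal entries of $GG^*$ have second moment $O(n^{-2})$. Given one row $u$ of $U$, another row is uniform on the unit sphere of $u^\perp$. The corresponding entry of $GG^*$ is a quadratic form in that row. Its matrix has squared Frobenius norm at most $\|u\|_{\ell_4}^4$ and is traceless in the first case. The entry therefore has second moment at most $2\E\|u\|_{\ell_4}^4/(n(n-1))=O(n^{-3})$. Thus $\E\|G\|^4\le\E\|GG^*\|_F^2=O(1/n)$, and both Gram matrices have norm $1+o(1)$ in probability.
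\end{proof}

\section{Discussion}
\subsection{Comparison with the analysis of the unitary model}
The plan of proving convergence under a deterministic condition and then verifying that condition comes from \cite{TV,ZY}. The condition in \cite{ZY} is a strong convexity inequality in $\|x-z\|$. It must be read modulo a global phase, since as written it fails at $x=e^{\ii\theta}z$. Condition \eqref{eq:cond} removes this direction, and it asks only for a lower bound on residuals. Truncation makes this weaker requirement sufficient: by \eqref{eq:scalar}, an incorrect phase costs at most a factor $1+\kappa$. No result of \cite{ZY} is used here.

For matrices with Haar orthonormal columns, statistical physics predicts efficient recovery at an oversampling ratio between two and three \cite{MLKZ}. Theorem~\ref{thm:main} proves such recovery at ratio three for unions of bases, including deterministic ones.

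\subsection{Two bases}\label{sec:two}
For two bases, the intensities define a real-analytic map from $\mathbb{CP}^{n-1}$ to $\R^{2n-2}$. By \cite[Theorem 2.6]{Xu}, a real-analytic map from a compact connected manifold without boundary to a Euclidean space of the same dimension has singleton fibers only on a null set. So almost every signal is ambiguous.

There is also an obstruction in exactly the sense of Theorem~\ref{thm:main}. For large $n$, part (c) implies
\begin{equation}\label{eq:bilip}
\dist(z,z')\le C\|y(z)-y(z')\|\qquad\text{for all }z,z'\in\cG.
\end{equation}

\begin{prop}
Fix $C\ge1$, and consider two bases with $\mu\to0$. For large $n$, every measurable set $\cG$ of unit vectors satisfying \eqref{eq:bilip} has measure at most $1-1/(4C)$.
\end{prop}

\begin{proof}
Take $z$ Gaussian, and define the antiunitary reflections $R_kh=-\sum_{i\in B_k}(z_i/y_i)^2\bar h_ia_i$. They satisfy $\|h-R_kh\|^2=4\sum_{i\in B_k}(h_i^{\rad})^2$.

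Say that a bounded sequence of fields has type $k$ if, for large $n$, it can be approximated arbitrarily well by fields of bounded degree in the range of $\Pi_k^0$. A constant field has both types. Suppose that $V$ has type $k$. Replacing $(z_i/y_i)^2$ by a Hermite truncation, and using independence from $z_i$, approximates $R_kV$ by fields of bounded degree in the range of $\Pi_k^2$. Hence $\|\E R_kV\|=o(1)$, and by Lemma~\ref{lem:orth} the field $R_kV$ has the other type. Starting from constant unit vectors, we obtain $\E\tr(R_1R_2)^t=o(n)$ for each fixed $t\ne0$.

The mean spectral distribution of the unitary matrix $R_1R_2$ therefore tends to the uniform law on the circle. With probability at least $1/(4C)$, at least three eigenvalues lie within $1/C$ of $1$. Their spectral subspace is invariant under $R_1$. The vectors in it that $R_1$ fixes form a real space of dimension at least three, which contains a unit vector $h$ with $z^*h=0$. For this vector $\|h-R_2h\|\le1/C$, so the derivative of $y$ in direction $h$ has norm at most $1/(2C)$. This contradicts \eqref{eq:bilip} if $z/\|z\|$ is a density point of $\cG$.
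\end{proof}

\subsection{Scope and open questions}
Theorem~\ref{thm:main} gives a decoder that succeeds on $\cG$. It does not assert that the measurements are injective, or that no distant vector outside $\cG$ has the same data as $z$. The constants are not optimized, and the proof gives no useful rate for $\epsilon_n$. The argument needs a small truncation parameter, and it does not decide whether the untruncated Kaczmarz algorithm succeeds with three bases from a random start.

\section{Summary}
Three incoherent orthonormal bases with no approximate common symmetry allow fast and stable recovery of most complex signals, and two incoherent bases do not allow stable recovery. The algorithm computes one eigenvector, performs a fixed number of message passing steps, and finishes with truncated Kaczmarz updates. The guarantee holds for random unitary bases and for explicit Fourier and Pauli bases.

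\end{document}
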